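\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\vshape}{vee}
\DeclareMathOperator{\ramp}{ramp}

\begin{document}

\title{Client-Edge-Cloud Federated Learning: The Optimal Convex Rate over Step Sizes and Aggregation Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The HierFAVG algorithm alternates local gradient steps with model averaging at edge servers and at a cloud server. For convex $\beta$-smooth losses, we determine up to an absolute constant the smallest worst-case error of its final model, over all client step sizes in $[0,2/\beta]$ and all convex aggregation weights. The result holds for every client-edge association, all data sizes, every list of gradient divergences and every pair of aggregation intervals. The rate is attained by a schedule fixed in advance, in which strongly non-IID clients take shorter steps and receive larger weights. It is controlled by the mean gradient divergence, whereas the best previous rates involve the root mean square. With $B$ cloud rounds the gain can be of order $\sqrt B$, and we prove that data-proportional weights with a common step size cannot achieve it. The lower bound uses one three-dimensional instance, which remains hard when the step sizes and weights are chosen with full knowledge of the losses.
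\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients fit a shared model while keeping their data. Each client takes a few gradient steps on its own loss, and a server averages the results \cite{mcmahan}. A cloud server reaches many clients over slow links, and an edge server reaches a few over fast ones. Liu, Zhang, Song and Letaief \cite{liu} combined the two in HierFAVG, where the edges average after every $\kappa_1$ local steps and the cloud averages after every $\kappa_2$ edge rounds. For convex, smooth and Lipschitz losses, their Theorem~1 bounds the error of the final model in terms of the \emph{mean} client-edge gradient divergence $\delta$ and the \emph{mean} edge-cloud divergence $\Delta$. That bound, which builds on \cite{wang19}, contains a term exponential in $\kappa_1\kappa_2$. The best choice of the algorithm's parameters was left open.

Bounds polynomial in the aggregation intervals were later proved for the gradient norm on non-convex losses \cite{castiglia,wang22,liu23}. For convex losses, the sharpest results we know of concern two-layer systems. Let $D$ be the initial distance to a minimizer, $K$ the total number of local steps and $B$ the number of rounds, and suppose gradients are exact. Woodworth, Patel and Srebro \cite{woodworth} proved the rate $\beta D^2/K+(\beta\bar\zeta^2D^4/B^2)^{1/3}$, where $\bar\zeta$ is the largest divergence. Patel et al.\ \cite{patel} recently proved upper and lower bounds of orders
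\begin{equation}\label{eq:prior}
\frac{\beta D^2}{K}+\frac{\zeta D}{\sqrt B}
\qquad\text{and}\qquad
\frac{\beta D^2}{K}+\min\Big\{\beta D^2,\frac{\zeta^2}{\beta},\frac{(\beta\zeta^2D^4)^{1/3}}{B^{2/3}}\Big\},
\end{equation}
where $\zeta$ bounds the root-mean-square divergence at every point. Further lower bounds appear in \cite{scaffold,glasgow}. The one in \cite{scaffold}, for strongly convex losses, allows an adaptive common step size and non-adaptive weights. All these convex results give every client the same step size. Client-specific adaptive steps are studied in \cite{mukherjee}.

Unlike a mean, a root mean square can be dominated by a few unusual clients. Can the mean divergences of \cite{liu} support a rate as good as the upper bound in \eqref{eq:prior}? How much error does each client and each edge cause? And how much can be gained by choosing step sizes and aggregation weights freely?

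We answer these questions with an explicit quantity $\E$, which is within absolute constants of the optimal error on every network (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Let client $i$ have data share $p_i$ and divergence $\delta_i$, let edge $\ell$ have data share $P_\ell$ and divergence $\Delta^\ell$, and let $R=B\kappa_2$ be the number of edge rounds. Then
\begin{align}
\E&\le \frac{\beta D^2}{K}+\sum_i p_i\min\Big\{\frac{\beta D^2}{R},\frac{\delta_iD}{\sqrt R}\Big\}+\sum_\ell P_\ell\min\Big\{\frac{\beta D^2}{B},\frac{\Delta^\ell D}{\sqrt B}\Big\}\label{eq:sum}\\
&\le \frac{\beta D^2}{K}+\min\Big\{\frac{\beta D^2}{R},\frac{\delta D}{\sqrt R}\Big\}+\min\Big\{\frac{\beta D^2}{B},\frac{\Delta D}{\sqrt B}\Big\}.\label{eq:mean}
\end{align}
The exact expression differs from \eqref{eq:sum} only in that a server may profit from ignoring some of its children. The guarantee holds for the last iterate, has no logarithmic factor and needs no Lipschitz assumption. Theorem~\ref{thm:sep} shows that it can be smaller, by a factor of order $\sqrt B$, than the error of every common step size schedule with data-proportional weights. For two layers and equal divergences, our lower bound also closes the gap in \eqref{eq:prior} when $\zeta\le\beta D/\sqrt B$.

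\section{Federated Learning Systems}

This section specifies the losses and the choices available to the algorithm.

\subsection{Learning Problem}

The clients are partitioned into sets $\mathcal C^1,\dots,\mathcal C^L$, one per edge server. Client $i$ has a loss $F_i$ on a Euclidean space and a data share $p_i>0$, with $\sum_ip_i=1$. Put
\[
P_\ell=\sum_{i\in\mathcal C^\ell}p_i,\qquad F^\ell=\frac1{P_\ell}\sum_{i\in\mathcal C^\ell}p_iF_i,\qquad F=\sum_\ell P_\ell F^\ell .
\]
Fix $\beta,D>0$ and $\delta_i,\Delta^\ell\ge0$. An \emph{instance} consists of losses and an initial model $w_0$ with the following properties.
\begin{itemize}
\item Each $F_i$ is convex and has a $\beta$-Lipschitz gradient.
\item $F$ has a minimizer $w^*$ with $\|w_0-w^*\|\le D$.
\item $\|\nabla F_i-\nabla F^\ell\|\le\delta_i$ for $i\in\mathcal C^\ell$, and $\|\nabla F^\ell-\nabla F\|\le\Delta^\ell$.
\end{itemize}
Gradient inequalities written without an argument hold at every point. The last condition is Definition~1 of \cite{liu}, and as there we set $\delta=\sum_ip_i\delta_i$ and $\Delta=\sum_\ell P_\ell\Delta^\ell$.

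We use one notation for both levels. A server $v$ has children $j$ with shares $q_j$, divergences $d_j$ and losses $F_j$, and its own loss is $F_v=\sum_jq_jF_j$. At edge $\ell$ these data are $p_i/P_\ell$, $\delta_i$ and $F_i$. At the cloud they are $P_\ell$, $\Delta^\ell$ and $F^\ell$. We write $q(S)=\sum_{j\in S}q_j$. Without loss of generality, at every server
\begin{equation}\label{eq:balance}
q_jd_j\le\sum_{k\ne j}q_kd_k\quad\text{for all children }j.
\end{equation}
Indeed, at most one child can violate \eqref{eq:balance}. Since $\sum_jq_j(\nabla F_j-\nabla F_v)=0$, lowering its $d_j$ until equality holds does not change the set of instances.

\subsection{HierFAVG and Its Tunings}

HierFAVG runs for $K=B\kappa_1\kappa_2$ iterations, which form $R=B\kappa_2$ edge intervals and $B$ cloud intervals. All clients start at $w_0$. In iteration $k$, client $i$ updates
\[
w_i\leftarrow w_i-\eta_{i,k}\nabla F_i(w_i).
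\]
If $\kappa_1$ divides $k$, each edge then replaces the models of its clients by one convex combination of them. If $\kappa_1\kappa_2$ divides $k$, the cloud then replaces all models by one convex combination $w(k)$ of the edge models. The output is $w(K)$.

A \emph{tuning} is a choice of all step sizes $\eta_{i,k}\in[0,2/\beta]$ and of the weights of all these combinations. Zero step sizes and zero weights are allowed, so unequal numbers of local steps and client selection are included. A tuning is \emph{standard} if $\eta_{i,k}$ does not depend on $i$ and every server always uses the weights $q_j$, as in \cite{liu}.

\section{Convergence Analysis of HierFAVG}

We define the rate $\E$, construct a tuning that attains it, and then prove that no tuning does better.

\subsection{Definitions}

\begin{definition}[Rate]\label{def:rate}
For a server $v$ and numbers $c_j\ge0$ indexed by its children, let
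\[
\Phi_v(c)=\max\Big\{\min_j\,(c_j+t_j)\ :\ |t_j|\le d_j\text{ for all }j,\ \ \sum_jq_jt_j=0\Big\}.
\]
Put
\[
r_i=\min\Big\{\frac{\beta D}{R},\frac{\delta_i}{\sqrt R}\Big\},\qquad
r^\ell=\min\Big\{\frac{\beta D}{B},\frac{\Delta^\ell}{\sqrt B}\Big\},
\]
\[
\sigma^\ell=\Phi_\ell\big((r_i)_{i\in\mathcal C^\ell}\big),\qquad
\sigma=\Phi_{\rm cloud}\big((\sigma^\ell+r^\ell)_{\ell}\big),\qquad
\E=\frac{\beta D^2}{K}+\sigma D.
\]
\end{definition}

The map $\Phi_v$ is monotone, and adding a constant to every $c_j$ adds that constant to $\Phi_v(c)$. The maximization above will produce the hard instance. The following dual form will produce the tuning.

\begin{lemma}[Dual form]\label{lem:dual}
$\Phi_v(c)$ is the smallest of the numbers
\[
c_j+d_j\quad(j\text{ a child}),\qquad
\frac{\sum_{j\in S}q_jc_j+\sum_{j\notin S}q_jd_j}{q(S)}\quad(S\text{ a nonempty set of children}).
\]
In particular, $\Phi_v(c)\le\sum_jq_jc_j$, and $\Phi_v(Cc)\le C\Phi_v(c)$ for $C\ge1$.
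\end{lemma}

\begin{proof}
We have $\Phi_v(c)\ge s$ if and only if there are $t_j\in[\max\{s-c_j,-d_j\},d_j]$ with $\sum_jq_jt_j=0$. As $\sum_jq_jd_j\ge0$, this holds exactly when all the intervals are nonempty and $\sum_jq_j\max\{s-c_j,-d_j\}\le0$. The first condition says that $s\le c_j+d_j$ for every $j$. The second says that $\sum_{j\in S}q_j(s-c_j)\le\sum_{j\notin S}q_jd_j$ for every $S$.
\end{proof}

Lemma~\ref{lem:dual} gives \eqref{eq:sum}, and concavity gives \eqref{eq:mean}.

We describe the work of a client, an edge or the whole system by one inequality. It involves two outputs: a model $w^+$ from which training continues, and a model $\hat w$ whose loss is controlled.

\begin{definition}[Step]
Let $h,\gamma>0$ and $e\ge0$. A pair $(w^+,\hat w)$ is an \emph{$(h,e,\gamma)$-step for $f$ from $w$} if, for every $z$,
\begin{equation}\label{eq:step}
f(\hat w)+\frac{\gamma\|\hat w-w^+\|^2}{2h}\le f(z)+\frac{\|w-z\|^2-\|w^+-z\|^2}{2h}+e .
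\end{equation}
\end{definition}

If $f$ is convex and $\beta$-smooth and $0<h\le1/\beta$, then $w^+=\hat w=w-h\nabla f(w)$ is an $(h,0,\gamma)$-step for every $\gamma$. This is the usual estimate
\begin{equation}\label{eq:gd}
f(w^+)\le f(z)+\langle\nabla f(w),w-z\rangle-\frac h2\|\nabla f(w)\|^2=f(z)+\frac{\|w-z\|^2-\|w^+-z\|^2}{2h}.
\end{equation}

A \emph{period} of a client is an edge interval, a period of an edge is a cloud interval, and the only period of the cloud is the whole run. A node $v$ thus has $N_v=R$, $B$ or $1$ periods. A \emph{plan} for one period of $v$ lists the step sizes, all in $[0,1/\beta]$, and the weights used at $v$ and below it. It also lists alternative weights for the aggregations in the last iteration of the period. From a common starting model $w$, a plan produces a model $w^+$ at $v$. With the alternative weights it produces a model $\hat w$. For a client, $\hat w=w^+$. Plans may depend on the constants of the problem, but not on the instance.

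\begin{definition}[Cost]
A node $v$ has \emph{cost $\mu>0$ with margin $\gamma$} if there are plans, one for each $0<h\le D/(\mu N_v)$, with the following property. On every instance there is a differentiable convex $f_v$ with $\|\nabla f_v-\nabla F_v\|\le\mu$ such that, for every such $h$ and every $w$, the plan produces an $(h,hN_v\mu^2,\gamma)$-step for $f_v$ from $w$.
\end{definition}

A node with cost $\mu$ also has every larger cost.

\subsection{Convergence}

The next two lemmas combine steps in time and across children. The first adapts the suffix-averaging argument of Shamir and Zhang \cite{shamir}. The use of linear decay to remove its logarithm is due to \cite{zamani,defazio}.

\begin{lemma}[Repetition]\label{lem:rep}
Let $\gamma\ge2$ and $\nu\ge0$. For $t=1,\dots,n$, let $(x_t,\hat x_t)$ be an $(h_t,\nu h_t,\gamma)$-step for $f$ from $x_{t-1}$, and let $h=\sum_th_t$. Then $(x_n,\hat x_n)$ is an $(h,e,\gamma)$-step for $f$ from $x_0$, where
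\begin{enumerate}
\item[(i)] $e=(1+\ln n)\nu h/n$ if $h_t=h/n$ for all $t$;
\item[(ii)] $e=6\nu h/n$ if $h_t=\frac{2h(n-t+1)}{n(n+1)}$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_t=f(\hat x_t)+\gamma\|\hat x_t-x_t\|^2/(2h_t)$. For $0\le j<n$, put $T_j=\sum_{t>j}h_t$ and $S_j=T_j^{-1}\sum_{t>j}h_tV_t$. Multiply \eqref{eq:step} by $h_t$ and sum over $t>j$. Since $h_t$ is nonincreasing,
\begin{equation}\label{eq:suffix}
S_j\le f(z)+\frac{\|x_j-z\|^2-\|x_n-z\|^2}{2T_j}+\nu h_{j+1}.
\end{equation}
Both schedules satisfy $h_j\le2T_j\le\gamma T_j$ for $1\le j<n$. Taking $z=\hat x_j$ therefore gives $S_j\le V_j+\nu h_{j+1}$. Hence
\[
T_{j-1}S_{j-1}=T_jS_j+h_jV_j\ge T_{j-1}S_j-\nu h_jh_{j+1},
\]
and so $V_n=S_{n-1}\le S_0+\nu\sum_{j=1}^{n-1}h_jh_{j+1}/T_{j-1}$. By \eqref{eq:suffix} with $j=0$, and because $h_n\le h$, we obtain an $(h,e',\gamma)$-step with
\[
e'=\nu h_1+\nu\sum_{j=1}^{n-1}\frac{h_jh_{j+1}}{T_{j-1}}.
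\]
In case (i), $e'=(\nu h/n)\sum_{k=1}^n1/k$. In case (ii), $h_j/T_{j-1}=2/(n-j+2)$ and $h_{j+1}=h_1(n-j)/n$, so $e'\le3\nu h_1\le6\nu h/n$.
\end{proof}

In the second lemma, each child's weight times its step length is proportional to its share of the objective. This is the consistency principle behind FedNova \cite{fednova}. We need no bound on how far the children drift apart, because averaging decreases the squared distance to $z$ by their variance, and this decrease pays for the drift.

\begin{lemma}[Aggregation]\label{lem:agg}
Let $\gamma\ge1$, and let $\pi_u>0$ sum to one. Let $f_u$ be differentiable and convex, let $f=\sum_u\pi_uf_u$, and assume $\|\nabla f_u-\nabla f\|\le b_u$. Let $(w_u,\hat w_u)$ be $(h_u,e_u,\gamma)$-steps for $f_u$ from the same point $w$. Define $H$ by $1/H=\sum_u\pi_u/h_u$, and assume $h_u\le(1+1/\gamma)H$ for all $u$. Put
\[
a_u=\frac{H\pi_u}{h_u},\qquad w^+=\sum_ua_uw_u,\qquad \hat w=\sum_u\pi_u\hat w_u .
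\]
Then $(w^+,\hat w)$ is an $\big(H,\sum_u\pi_u(e_u+2h_ub_u^2),\gamma/6\big)$-step for $f$ from $w$.
\end{lemma}

\begin{proof}
The $a_u$ sum to one. Let $Q_1=\sum_ua_u\|w_u-w^+\|^2$, $Q_2=\sum_ua_u\|\hat w_u-w_u\|^2$ and $Q=Q_1+\gamma Q_2$. Average \eqref{eq:step} with weights $\pi_u$, and use $\sum_ua_u\|w_u-z\|^2=\|w^+-z\|^2+Q_1$. This gives
\begin{equation}\label{eq:avg}
\sum_u\pi_uf_u(\hat w_u)+\frac Q{2H}\le f(z)+\frac{\|w-z\|^2-\|w^+-z\|^2}{2H}+\sum_u\pi_ue_u .
\end{equation}
The function $f_u-f$ is $b_u$-Lipschitz, and $\sum_u\pi_u(f_u-f)(w^+)=0$. Convexity of $f$ and Young's inequality yield
\begin{align}
\sum_u\pi_uf_u(\hat w_u)&\ge f(\hat w)-\sum_u\pi_ub_u\big(\|w_u-w^+\|+\|\hat w_u-w_u\|\big)\notag\\
&\ge f(\hat w)-\frac Q{4H}-\Big(1+\frac1\gamma\Big)\sum_u\pi_uh_ub_u^2 .\label{eq:young}
\end{align}
Next, let $\Lambda=\sum_u\pi_u^2/a_u=\sum_u\pi_uh_u/H\le1+1/\gamma$, so that $\sum_u(\pi_u-a_u)^2/a_u=\Lambda-1$. Since
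\[
\hat w-w^+=\sum_u(\pi_u-a_u)(w_u-w^+)+\sum_u\pi_u(\hat w_u-w_u),
\]
the Cauchy--Schwarz inequality gives
\[
\|\hat w-w^+\|^2\le\Big(\sqrt{(\Lambda-1)Q_1}+\sqrt{\Lambda Q_2}\Big)^2\le\Big(\Lambda-1+\frac\Lambda\gamma\Big)Q\le\frac{3Q}\gamma .
\]
Thus $Q/(4H)\ge(\gamma/6)\|\hat w-w^+\|^2/(2H)$. Together with \eqref{eq:avg} and \eqref{eq:young}, this proves the lemma.
\end{proof}

We can now pass from the children of a server to the server. The step lengths in \eqref{eq:lengths} below mix an individual quantity with its mean, as in partially biased importance sampling \cite{needell}.

\begin{lemma}[One server]\label{lem:server}
Suppose that each child $j$ of $v$ has $N$ periods and cost $\mu_j$ with margin $\gamma\ge12$. Let $r_j=\min\{\beta D/N,d_j/\sqrt N\}$, $c_j=\mu_j+r_j$ and $\phi=\Phi_v(c)$. Then $v$ has cost $4(\gamma+1)\phi$ with margin $\gamma/6$.
\end{lemma}

\begin{proof}
\emph{Participants.} We first form participants $u$, each a child or a group of children. They have shares $\pi_u>0$ summing to one, convex functions $f_u$ and numbers $m_u>0$ such that:
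\begin{enumerate}
\item[(a)] in one child period, $u$ can make an $(h,hNm_u^2,\gamma)$-step for $f_u$, for any $0<h\le D/(Nm_u)$;
\item[(b)] $\|\nabla f_u-\nabla F_v\|\le\sqrt N\,m_u$;
\item[(c)] $\bar m:=\sum_u\pi_um_u\le2\phi$;
\item[(d)] $f:=\sum_u\pi_uf_u$ satisfies $\|\nabla f-\nabla F_v\|\le\phi$.
\end{enumerate}
Children that belong to no participant receive weight zero.

If $\phi=c_j+d_j$ for some $j$, take $j$ as the only participant, with $m_j=\mu_j+d_j$. Then (a)--(d) are immediate. Otherwise, let $S$ attain $\phi$ in Lemma~\ref{lem:dual}, and split it into
\[
S_0=\{j\in S:d_j>\beta D/\sqrt N\},\qquad S_1=S\setminus S_0 .
\]
Each $j\in S_1$ is a participant, with $\pi_j=q_j/q(S)$ and $m_j=c_j=\mu_j+d_j/\sqrt N$. It satisfies (a) and (b). If $S_0$ is nonempty, it forms one further participant, with
\[
\pi_0=\frac{q(S_0)}{q(S)},\qquad f_0=\frac{\sum_{j\in S_0}q_jF_j}{q(S_0)},\qquad m_0=\frac{\beta D}N+\frac{\sum_{j\notin S_0}q_jd_j}{q(S_0)\sqrt N}.
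\]
Its clients take one step of size $h\le D/(Nm_0)\le1/\beta$ at the start of the child period, and steps of size zero afterwards. Their models are combined in proportion to their data shares. The result is $w-h\nabla f_0(w)$, so (a) follows from \eqref{eq:gd}. Property (b) follows from $q(S_0)(f_0-F_v)=-\sum_{j\notin S_0}q_j(F_j-F_v)$.

For (c), note that $\sum_{j\in S_1}\pi_jm_j\le\phi$ and
\[
\pi_0m_0=\frac{\sum_{j\in S}q_jr_j+\sum_{j\notin S}q_jd_j/\sqrt N}{q(S)}\le\phi .
\]
Property (d) follows from the identity
\[
q(S)(f-F_v)=\sum_{j\in S_1}q_j(f_j-F_j)-\sum_{j\notin S}q_j(F_j-F_v).
\]

\emph{One aggregation.} For $0<H\le D/(2(\gamma+1)N\phi)$, set
\begin{equation}\label{eq:lengths}
h_u=H\,\frac{(\gamma+1)\bar m}{m_u+\gamma\bar m}.
\end{equation}
Then $\sum_u\pi_u/h_u=1/H$, $h_u\le(1+1/\gamma)H$ and $h_u(m_u+\bar m)\le(\gamma+1)H\bar m$. By (c), the last inequality gives $h_u\le D/(Nm_u)$, so (a) applies. By (b), Lemma~\ref{lem:agg} applies with $b_u=\sqrt N(m_u+\bar m)$. It produces a step for $f$ whose error is at most
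\[
3N\sum_u\pi_uh_u(m_u+\bar m)^2\le6(\gamma+1)NH\bar m^2\le\nu H,\qquad \nu:=24(\gamma+1)N\phi^2 .
\]

\emph{One period of $v$.} This period consists of $n=N/N_v$ child periods. Let $\mu=4(\gamma+1)\phi$ and $0<h\le D/(\mu N_v)$. In the $t$-th child period use $H=\frac{2h(n-t+1)}{n(n+1)}$. This is admissible because $2h/n\le D/(2(\gamma+1)N\phi)$. Each aggregation uses the weights $a_u$ of Lemma~\ref{lem:agg}, and the alternative weights of the last one are $\pi_u$. Since $\gamma/6\ge2$, Lemma~\ref{lem:rep}(ii) gives an $(h,e,\gamma/6)$-step for $f$ with
\[
e=6\nu h/n=144(\gamma+1)hN_v\phi^2\le hN_v\mu^2 .
\]
By (d), we may take $f_v=f$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a tuning with step sizes at most $1/\beta$ such that, on every instance,
\[
F(w(K))-F(w^*)\le35000\,\E .
\]
The tuning depends only on the client-edge association and on $p_i,\delta_i,\Delta^\ell,\beta,D,\kappa_1,\kappa_2,B$.
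\end{theorem}

\begin{proof}
For $h\le\kappa_1/\beta$, let a client take $\kappa_1$ steps of size $h/\kappa_1$. By \eqref{eq:gd} and Lemma~\ref{lem:rep}(i), this is an $(h,0,72)$-step for $F_i$. So each client has cost $\beta D/K$ with margin $72$. By Lemma~\ref{lem:server}, edge $\ell$ has cost $292(\beta D/K+\sigma^\ell)$ with margin $12$. By Lemmas~\ref{lem:server} and~\ref{lem:dual}, the cloud has cost $\mu=52\cdot292\,\E/D$ with margin $2$.

Run the cloud's plan for $h=D/\mu$, using the alternative weights in iteration $K$, so that $w(K)=\hat w$. Let $a=\|w^+-w^*\|$ and $b=\|\hat w-w^+\|$. Since $F-f_{\rm cloud}$ is $\mu$-Lipschitz, \eqref{eq:step} with $z=w^*$ gives
\[
F(\hat w)-F(w^*)\le\frac{D^2-a^2-2b^2}{2h}+h\mu^2+\mu(a+b)\le\frac{D^2}{2h}+\frac74h\mu^2=\frac94\mu D=34164\,\E .\qedhere
\]
\end{proof}

\begin{remark}
The tuning adds no messages and no client memory. A child with a large divergence takes shorter steps and receives a larger weight, and beyond the threshold $\beta D/\sqrt N$ it takes only one step per period. If all $\delta_i$ are equal and all $\Delta^\ell$ are equal, we may take $S$ to be the set of all children at each server, and the tuning is then standard. The constant has not been optimized.
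\end{remark}

\subsection{Lower Bound}

Averaging local steps on a loss with one-sided curvature creates a bias, and this effect underlies the lower bound of \cite{glasgow}. Our instance uses it as follows. The global loss slopes gently down a narrowing funnel. Long steps carry a client into a wall of the funnel, and the wall pushes it back uphill. Short steps make little progress. Finally, the clients are given different slopes, chosen so that no client is fast and reweighting does not help.

\begin{lemma}[Balanced signs]\label{lem:signs}
At every server there are reals $g_j$ with $\sum_jq_jg_j=0$ and $d_j/4\le|g_j|\le d_j/2$.
\end{lemma}

\begin{proof}
Call $q_jd_j$ the mass of $j$. We may assume that the total mass is positive. Some set of children holds between one third and two thirds of it. Indeed, by \eqref{eq:balance}, any single child with at least one third will do. If there is none, add children until one third is first reached. The masses of this set and its complement are within a factor of two. Put $g_j=d_j/2$ on the lighter side and $g_j=-\varrho d_j/2$ on the other, where $\varrho\in[1/2,1]$ is the ratio of the two masses.
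\end{proof}

Take $g_i$ and $g^\ell$ from Lemma~\ref{lem:signs}. Let $t_i$ and $t^\ell$ attain the maxima that define $\sigma^\ell$ and $\sigma$. With $\xi=1/224$, put
\[
s=\xi\E/D,\qquad s_i=s-\xi(t_i+t^\ell)\quad(i\in\mathcal C^\ell).
\]
Then $\sum_ip_is_i=s$. Since $\sigma\le\sigma^\ell+r^\ell+t^\ell\le r_i+t_i+r^\ell+t^\ell$,
\begin{equation}\label{eq:slope}
s_i\le\xi\big(\beta D/K+r_i+r^\ell\big)\le3\xi\beta D .
\end{equation}
Let $\lambda=\beta/5$, $\theta_1=R^{-1/2}$, $\theta_2=B^{-1/2}$ and $M=\max\{s,\max_i|g_i|,\max_\ell|g^\ell|\}$. Define a convex function $\psi\ge0$ by
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad\psi'(t)=\min\{\lambda\max\{t,0\},M\}.
\end{equation}
For $w=(x,y_1,y_2)\in\mathbb R^3$ and $i\in\mathcal C^\ell$, set
\begin{equation}\label{eq:instance}
\begin{aligned}
\Omega(w)&=\psi(-x)+\sum_{a=1}^2\big[\psi(y_a-\theta_ax)+\psi(-y_a-\theta_ax)\big],\\
F_i(w)&=\Omega(w)+s_ix-g_iy_1-g^\ell y_2,\qquad w_0=(D/2,0,0).
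\end{aligned}
\end{equation}

We check that this is an instance. The outer products of the five linear forms in $\Omega$ sum to $\operatorname{diag}(1+2\theta_1^2+2\theta_2^2,2,2)\preceq5I$. Hence each $F_i$ is convex and $\beta$-smooth. It is also Lipschitz, as \cite{liu} requires. The differences
\[
\nabla F_i-\nabla F^\ell=(-\xi t_i,-g_i,0),\qquad\nabla F^\ell-\nabla F=(-\xi t^\ell,0,-g^\ell)
\]
have norms at most $\delta_i$ and $\Delta^\ell$. The global loss $F=\Omega+sx$ is convex and even in $(y_1,y_2)$, so for fixed $x$ it is smallest at $y_1=y_2=0$. Along that axis its derivative is positive at $x=0$ and nonpositive at $x=-s/\lambda\ge-15\xi D$. So $F$ has a minimizer within distance $D$ of $w_0$. Since $F(w^*)\le F(0)=0$, we also have
\begin{equation}\label{eq:gap}
F(w)-F(w^*)\ge sx .
\end{equation}

Fix a client $i\in\mathcal C^\ell$. Let $G_1=|g_i|$ and $G_2=|g^\ell|$, and choose fixed signs in $z_a=\pm y_a$ so that $g_iy_1=G_1z_1$ and $g^\ell y_2=G_2z_2$. Put
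\[
A_a=\theta_aD+G_a/\lambda,\qquad\alpha_1=\xi r_i/G_1,\qquad\alpha_2=\xi r^\ell/G_2 .
\]
If $G_a=0$, the corresponding numerator also vanishes and we set $\alpha_a=0$. The quantities $z_2,A_2,\alpha_2$ depend only on the edge. Definition~\ref{def:rate} and Lemma~\ref{lem:signs} give
\begin{equation}\label{eq:alpha}
\alpha_a\le4\xi\theta_a\le\theta_a/3,\qquad\alpha_1A_1\le9\xi D/R,\qquad\alpha_2A_2\le9\xi D/B .
\end{equation}
We use two nonnegative $1$-Lipschitz functions, both of slope one on $[-A_a,A_a]$:
\[
\vshape_a(z)=\min\{|z+A_a|,2A_a\},\qquad\ramp_a(z)=\min\{\max\{z+3A_a,0\},4A_a\}.
\]

\begin{lemma}[One client]\label{lem:client}
Let $\chi_2$ be $\vshape_2$ or $\ramp_2$, and let $b\in[D/4,3D/4]$. Suppose a client starts an edge interval with $x+\alpha_2\chi_2(z_2)\ge b$. Then, for any step sizes in $[0,2/\beta]$, it ends its $\kappa_1$ steps with
\[
x+\alpha_2\chi_2(z_2)\ge b-20\xi D/R .
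\]
If moreover it starts with $z_2\ge-3A_2$, then it ends with $z_2\ge-3A_2$.
\end{lemma}

\begin{proof}
Let $\omega_a=\psi'(z_a-\theta_ax)-\psi'(-z_a-\theta_ax)$. When $x\ge0$, at most one of these two terms is nonzero, and a step of size $\eta$ reads
\[
x^+=x+\eta\big(\theta_1|\omega_1|+\theta_2|\omega_2|-s_i\big),\qquad z_a^+=z_a+\eta(G_a-\omega_a).
\]
For fixed $x\ge0$, the map $z_a\mapsto z_a^+$ is nondecreasing because $2\lambda\eta\le1$. It also satisfies $z_a^+\ge z_a$ when $z_a\le0$. Hence it preserves every half-line $[-c,\infty)$ with $c\ge0$.

Suppose that $0\le x\le D$. Then $\omega_a\ge G_a$ for $z_a\ge A_a$, and $\omega_a\le-G_a$ for $z_a\le-A_a$. In particular, the map preserves $[-A_a,A_a]$. With $\chi_1=\vshape_1$, we claim that
\begin{equation}\label{eq:chi}
\chi_a(z_a^+)-\chi_a(z_a)\ge\eta(G_a-3|\omega_a|),\qquad a=1,2.
\end{equation}
If $|z_a|\le A_a$, the left side equals $\eta(G_a-\omega_a)$. Otherwise it is at least $-\eta(G_a+|\omega_a|)$, and $|\omega_a|\ge G_a$. This proves \eqref{eq:chi}.

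Let $U=x+\alpha_1\chi_1(z_1)+\alpha_2\chi_2(z_2)$. For $0\le x\le D$, inequalities \eqref{eq:slope}, \eqref{eq:alpha} and \eqref{eq:chi} give
\[
U^+-U\ge\eta(\xi r_i+\xi r^\ell-s_i)\ge-2\xi D/K .
\]
For $x>D$, \eqref{eq:slope} gives $U^+\ge x^+\ge D-6\xi D\ge3D/4$. So whenever $x\ge0$,
\[
U^+\ge\min\{U,3D/4\}-2\xi D/K .
\]
By \eqref{eq:alpha}, we always have $x\ge U-54\xi D$. Induction on $k\le\kappa_1$ now shows that, after $k$ steps, $U\ge b-2\xi Dk/K$ and $x\ge D/4-56\xi D=0$. The first assertion follows from $\kappa_1/K=1/R$ and $\alpha_1\chi_1\le18\xi D/R$. The second follows because $x\ge0$ throughout, so the half-line $[-3A_2,\infty)$ is preserved.
\end{proof}

\begin{lemma}[One edge]\label{lem:edge}
Let $W=x+\alpha_2\ramp_2(z_2)$ and $b\in[D/4,D/2]$. If an edge model satisfies $W\ge b$ at the start of an edge interval, then $W\ge b-20\xi D/R$ after the next edge aggregation, whatever its weights.
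\end{lemma}

\begin{proof}
Suppose first that $z_2\ge-3A_2$ at the start. By Lemma~\ref{lem:client} with $\chi_2=\ramp_2$, every client ends in the half-space $z_2\ge-3A_2$ with $W\ge b-20\xi D/R$. The function $W$ is concave on that half-space, so the bound passes to convex combinations.

Now suppose that $z_2<-3A_2$ at the start. Then $x=W\ge b$, and $\vshape_2(z_2)$ takes its maximum value $2A_2$. Apply Lemma~\ref{lem:client} with $\chi_2=\vshape_2$ and with $b+2\alpha_2A_2\le3D/4$ in place of $b$. Every client ends with $x\ge b-20\xi D/R$. The same holds for any convex combination, and $W\ge x$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
On the instance \eqref{eq:instance}, every tuning satisfies
\[
F(w(K))-F(w^*)\ge\E/896 .
\]
The same bound holds for every convex combination of the cloud models.
\end{theorem}

\begin{proof}
We show by induction that, after $k\le B$ cloud intervals, the cloud model has
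\[
x\ge b_k:=D/2-56\xi Dk/B .
\]
This holds for $k=0$, and $b_B=D/4$. Assume it for some $k<B$. Then every edge starts the next cloud interval with $W\ge x\ge b_k$. Apply Lemma~\ref{lem:edge} $\kappa_2$ times. All the thresholds lie in $[b_{k+1},b_k]\subseteq[D/4,D/2]$, so each edge ends with $W\ge b_k-20\xi D/B$. By \eqref{eq:alpha}, it then has
\[
x\ge W-4\alpha_2A_2\ge b_k-56\xi D/B=b_{k+1}.
\]
Cloud aggregation preserves this inequality, which completes the induction. Thus all cloud models and their convex combinations have $x\ge D/4$. By \eqref{eq:gap}, their error is at least $sD/4=\E/896$.
\end{proof}

\begin{remark}
The hard instance does not depend on the tuning, and the tuning of Theorem~\ref{thm:upper} does not depend on the instance. Writing $\mathrm{err}=F(w(K))-F(w^*)$, we obtain
\[
\frac{\E}{896}\le\sup_{\rm instance}\ \inf_{\rm tuning}\mathrm{err}\le\inf_{\rm tuning}\ \sup_{\rm instance}\mathrm{err}\le35000\,\E .
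\]
So adaptive or random rules for step sizes, weights and client selection improve the worst case by at most a constant factor.
\end{remark}

\begin{remark}
The two theorems give the following design rules. The first two confirm the qualitative guidelines of \cite{liu} for the optimal error.
\begin{enumerate}
\item For fixed $K$ and $B$, the rate $\E$ is nonincreasing in $\kappa_2$.
\item If $\Delta=0$, then for fixed $K$ and $\kappa_1$ the rate does not depend on $\kappa_2$.
\item If all $\delta_i=\delta$ and all $\Delta^\ell=\Delta$, subject to \eqref{eq:balance}, then $\E$ equals \eqref{eq:mean}. Up to constants, error $\varepsilon$ is attainable exactly when
\[
K\gtrsim\frac{\beta D^2}\varepsilon,\qquad R\gtrsim\min\Big\{\frac{\beta D^2}\varepsilon,\frac{\delta^2D^2}{\varepsilon^2}\Big\},\qquad B\gtrsim\min\Big\{\frac{\beta D^2}\varepsilon,\frac{\Delta^2D^2}{\varepsilon^2}\Big\}.
\]
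For $\varepsilon/D\le\Delta\le\delta\le\sqrt{\beta\varepsilon}$, all three budgets are simultaneously minimal, up to constants, at $\kappa_1\asymp\beta\varepsilon/\delta^2$ and $\kappa_2\asymp(\delta/\Delta)^2$.
\end{enumerate}
\end{remark}

\section{Comparison with Standard Tunings}

In this section we return to data-proportional weights and a common step size. We first treat the fixed step size of \cite[Theorem~1]{liu}, and then show that no standard tuning attains $\E$ in general.

\subsection{A Fixed Step Size}

\begin{proposition}
The standard tuning with a fixed step size $0<\eta\le1/\beta$ satisfies, on every instance,
\[
F(w(K))-F(w^*)\le\frac{D^2}{2\eta K}+2\eta\kappa_1(1+\ln B)\Big[(1+\ln\kappa_2)\sum_ip_i\delta_i^2+\kappa_2\sum_\ell P_\ell(\Delta^\ell)^2\Big].
\]
\end{proposition}

\begin{proof}
Equal step lengths give $a_u=\pi_u$ in Lemma~\ref{lem:agg}, so $\hat w=w^+$ throughout. In an edge interval, each client makes an $(\eta\kappa_1,0,72)$-step for $F_i$. By Lemma~\ref{lem:agg}, edge $\ell$ makes an $(\eta\kappa_1,e^\ell,12)$-step for $F^\ell$, with $e^\ell=2\eta\kappa_1\sum_{i\in\mathcal C^\ell}p_i\delta_i^2/P_\ell$. By Lemma~\ref{lem:rep}(i) and Lemma~\ref{lem:agg}, a cloud interval is an $(\eta\kappa_1\kappa_2,e,2)$-step for $F$, with
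\[
e=\sum_\ell P_\ell\big[(1+\ln\kappa_2)e^\ell+2\eta\kappa_1\kappa_2(\Delta^\ell)^2\big].
\]
Apply Lemma~\ref{lem:rep}(i) with $n=B$, and take $z=w^*$.
\end{proof}

\subsection{Arbitrary Common Step Sizes}

Consider two edges with $P_1=1/(4B)$ and $P_2=1-P_1$. Let all $\delta_i=0$ and let $\Delta^\ell=\Delta/(2P_\ell)$, so that the mean edge divergence is $\Delta$. The first edge is small and strongly non-IID.

\begin{theorem}[Separation]\label{thm:sep}
For this network and $0<\Delta\le\beta D/B$, there is an instance on which every standard tuning has $F(w(K))-F(w^*)\ge\Delta D/640$.
\end{theorem}

\begin{proof}
Let $s=\Delta/160$ and $\lambda=\beta/5$, and define $\psi$ by \eqref{eq:psi} with $M=s+\Delta/(2P_1)$. On the real line, take $w_0=D/2$ and $F(x)=sx+\psi(-x)$. Give the clients of the first edge the loss $F(x)+\Delta x/(2P_1)$, and those of the second edge the loss $F(x)-\Delta x/(2P_2)$. The minimizer of $F$ is $-s/\lambda\ge-D/32$, so this is an instance, and \eqref{eq:gap} holds.

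Consider a cloud interval that starts at $x\ge0$ and whose step sizes sum to $\tau$. Since $\psi'\ge0$, the edge models at its end satisfy
\[
x_1\ge x-\tau\Big(s+\frac\Delta{2P_1}\Big),\qquad x_2\ge x+\tau\Big(\frac\Delta{2P_2}-s\Big).
\]
The new cloud model therefore satisfies $x^+\ge x-s\tau$. The update map of the first edge is nondecreasing and fixes $-M/\lambda$, so we also have $x_1\ge-M/\lambda$. This gives a second bound,
\[
x^+\ge P_2x+\tau\Big(\frac\Delta2-P_2s\Big)-\frac{\Delta/2+P_1s}\lambda\ge P_2x+\frac{\tau\Delta}4-\frac\Delta\lambda .
\]
Use the first bound if $\tau<4/\lambda$ and the second otherwise. In both cases
\[
x^+\ge P_2x-4s/\lambda\ge P_2x-D/(8B).
\]
By induction, after $k\le B$ cloud intervals we have $x\ge P_2^kD/2-kD/(8B)\ge3D/8-D/8=D/4$. Now \eqref{eq:gap} gives the claim.
\end{proof}

\begin{remark}
On the same network, $\E\le2\Delta D/\sqrt B$ once $K\ge\beta D\sqrt B/\Delta$. The worst-case error in Theorem~\ref{thm:upper} is then smaller than that of every standard tuning by a factor of order at least $\sqrt B$. Here the root-mean-square divergence is of order $\Delta\sqrt B$, so the upper bound in \eqref{eq:prior} is of order $\Delta D$. By Theorem~\ref{thm:sep}, no sharper analysis of a standard tuning can improve it on this network.
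\end{remark}

\section{Conclusions}

We determined, up to absolute constants, the best worst-case error of HierFAVG on smooth convex losses, for every network and every list of gradient divergences. The rate is attained at the last iterate by step sizes and weights fixed in advance, and it is bounded in terms of the mean divergences $\delta$ and $\Delta$. The results assume exact gradients, and the optimal tuning uses known values of $\beta$, $D$ and the divergence bounds. The lower bound concerns local gradient steps of size at most $2/\beta$ followed by convex averaging. It does not cover momentum, server extrapolation or gradient correction \cite{scaffold,fang}. A corresponding characterization for stochastic gradients, and a way to attain the rate without knowing the divergences, are left open.

\end{document}
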